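# Consistent Approximations and Norm Convergence of the Iterates in Nonconvex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The master algorithm of Pironneau and Polak [15] adjusts both a mesh size and a number of solver iterations. Their main theorem asserts that its iterates converge when the cost is strictly convex.

We give a master algorithm whose entire sequence of iterates converges in norm without convexity, uniqueness of the solution, compactness or a Łojasiewicz inequality. Besides continuity of the cost and the error bounds of [15], it requires two things. The discretization must be given by nested norm-one projections that preserve the constraints and are boundedly complete, which is automatic in reflexive spaces. There must also be one solution near which the cost is Lipschitz and whose projections are optimal up to the discretization error. The limit is stationary if the descent maps satisfy the hypothesis of [15] and have bounded steps. With a dense sequence of trial points it is a local minimizer, and a global one if a bound on the norm of a solution is known. We obtain no rate of convergence.

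We also prove that no deterministic algorithm can dispense with bounded completeness, or with the estimate on the projected solution, even for convex costs. In particular, the theorem of [15] fails as stated in infinite dimensions.

## 1 Introduction

The theory of consistent approximations [17] treats an infinite dimensional problem

$$\textbf{(P)}\qquad \min_{v\in U} f(v),\qquad U\subset V, \tag{1}$$

by applying a descent method to discretized costs $f_h$, defined on finite dimensional spaces $V_h$, while the mesh size $h$ is reduced. In optimal control, an evaluation of $f_h$ involves a large system of equations. What is actually available is the value $f_{h,N}$ obtained from $N$ iterations of a solver.

Pironneau and Polak [15] proposed a master algorithm that controls both $h$ and $N$, for $U=V$. Their Theorem 1 states that the iterates converge to the solution if $f$ is strictly convex. For other smooth costs they assert only that accumulation points are stationary. In infinite dimensions there may be no accumulation points, so the second statement need not yield any control in the limit.

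Later work leaves a similar gap between the convex and nonconvex cases. Inexact trust-region methods [12], [7] handle nonconvex costs and error bounds with unknown constants, and show that a criticality measure has lower limit zero. Convergence of the whole sequence is usually derived from an inequality of Łojasiewicz type; see [1] and, for inexact methods in Hilbert spaces, [11]. Tikhonov regularization [6] and projection methods [3] converge in norm for convex problems. For nonconvex problems with several solutions, regularization in general gives only convergent subsequences. The work needed to reach a given cost value, recently studied in [14], is a separate question that we do not address.

We show that strict convexity can be replaced by a consistency estimate at a single point. Let $\Pi_h$ be the projection onto $V_h$ and let $\Delta(h)$ be the bound function for the discretization error. The estimate is

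$$f(\Pi_hv^*)-f(v^*)=O(\Delta(h))\quad\text{for some solution }v^*. \tag{2}$$

Neither $v^*$ nor the constant needs to be known. In optimal control, (2) often follows from the smoothing effect of the state equation, with no regularity of $v^*$.

In Section 2 we prove that, on boundedly complete discretizations, (2) together with Lipschitz continuity near $v^*$ and the error bounds of [15] allows the whole sequence to be made norm convergent. For nonconvex costs the algorithm solves nonconvex finite dimensional subproblems, and it may be very expensive. For unconstrained smooth convex problems in Hilbert space, with a gradient error bound, quadratic programs suffice. In Section 3 we show that (2) cannot be relaxed to hold only along a subsequence of meshes, and that bounded completeness is necessary. Section 4 treats a semilinear control problem.

The construction borrows several ideas. The exclusion of neighborhoods of poor points comes from Lipschitz global optimization [16]. The selection of points of least norm comes from regularization and level methods [6], [13], [3]. The function (6) below is a renorming of Kadec type, as in [5]. Our backtracking argument is akin to the proof of the low basis theorem [10], and the selection theorems of [9] are a nonalgorithmic relative. The first impossibility result is in the spirit of the examples of Seidman [18] and Bakushinskii [2].

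## 2 A Master Algorithm Model

Let $V$ be a real Banach space, let $B(c,r)$ denote a closed ball, and let $H=\{h_02^{-k}:k=0,1,\dots\}$ be the set of mesh sizes. Throughout, $\Pi_h$, $h\in H$, are linear projections onto finite dimensional subspaces $V_h$, with

$$\|\Pi_h\|\le1,\qquad \Pi_h\Pi_{h'}=\Pi_{\max\{h,h'\}},\qquad \lim_{h\to0}\Pi_hv=v\quad\forall v\in V. \tag{3}$$

The set $U\subset V$ is nonempty and closed, $\Pi_hU\subset U$, and $U_h:=U\cap V_h$.

A family $\{z_h\}_{h\in H}$ is *compatible* if $\Pi_hz_{h'}=z_h$ whenever $h'\le h$. The discretization is *boundedly complete* if every bounded compatible family has the form $z_h=\Pi_hz$ with $z\in V$. This always holds when $V$ is reflexive: take for $z$ a weak accumulation point of $z_h$ as $h\to0$. Examples are orthogonal projections onto nested subspaces with dense union in a Hilbert space, and averaging over dyadic cells in $L^p$, $1<p<\infty$.

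**Assumption 1.** The function $f:V\to\mathbb R$ is continuous. We are given functions $\Delta(h)>0$ and $\varphi(h,N)\ge0$ such that $\Delta(h)\to0$ as $h\to0$, and $\varphi(h,N)\to0$ as $N\to\infty$ for each $h$. For every bounded set $B$ there is a $\kappa<\infty$ such that

$$|f_{h,N}(v)-f(v)|\le\kappa[\Delta(h)+\varphi(h,N)]\qquad\forall h,\ \forall N,\ \forall v\in U_h\cap B. \tag{4}$$

**Assumption 2.** Problem (**P**) has a solution $v^*$ that satisfies (2) and near which $f$ is Lipschitz.

The algorithm also calls iteration maps $A_{h,N}:U_h\to U_h$. We require their steps to be bounded: $\|A_{h,N}(v)-v\|\le\rho$ for some $\rho<\infty$ and all $h,N,v$. For a descent method this amounts to capping the line search. The identity map is allowed, except where we invoke the following assumption, in which $\Gamma\subset U$ is the set of points regarded as stationary.

**Assumption 3.** For every $\bar v\in U\setminus\Gamma$ there are $r,\delta,\eta>0$ such that

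$$f_{h,N}(A_{h,N}(v))-f_{h,N}(v)\le-\delta$$

whenever $v\in U_h\cap B(\bar v,r)$ and $h+\varphi(h,N)+1/N\le\eta$.

For $U=V$ and $\Gamma=\{v:\operatorname{grad}f(v)=0\}$, Assumptions 1 and 3 follow from Assumption 1 of [15]. The Lipschitz condition in Assumption 2 holds for every continuously differentiable $f$.

Fix pairs $(h_n,N_n)$, $n\ge1$, with $h_n$ nonincreasing, $h_n\to0$, $N_n\to\infty$ and

$$\Delta(h_n)+\varphi(h_n,N_n)\le\epsilon_n:=2^{-n}. \tag{5}$$

We write $\Pi_n,V_n,f_n,A_n$ for the objects at precision level $n$, and define

$$\Omega(z):=\|z\|+\sum_{m\ge1}2^{-m}\|z-\Pi_mz\|. \tag{6}$$

The sum has finitely many nonzero terms when $z\in V_n$. If $V$ is uniformly convex, one may use $\Omega(z)=\|z\|$ instead. In both cases (3) gives $\Omega(\Pi_nz)\le\Omega(z)$.

The algorithm maintains a set $C$ of controls not yet excluded, a record value $\ell$, and a list of balls $B_1,\dots,B_d$. An integer $K$ serves as a guess for all unknown constants. We put

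$$D_0:=C,\qquad D_k:=C\cap B_1\cap\dots\cap B_k\quad(1\le k\le d).$$

**Master Algorithm Model 1:** Solves (**P**).

**Parameters.** $R>0$. For $K\ge1$, $R_K$ is $R$ times the largest power of 2 that divides $K$.

**Data.** A sequence $\{s_n\}\subset U$ of trial points, possibly constant.

**Step 0.** Set $i=0$, $n=1$, $K=1$.

**Step 1.** Set $C=U\cap B(0,R_K)$, $\ell=+\infty$, $d=0$.

**Begin Inner Loop**

> **Step 2.** If $C\cap V_n=\emptyset$, increase $K$ and $n$ by 1 and go to Step 1. Else, replace $d$ by the largest $k\le d$ for which $D_k\cap V_n\ne\emptyset$.
>
> **Step 3.** Compute a minimizer $w$ of $\Omega$ on $D_d\cap V_n$.
>
> **Step 4.** For $t=A_n(w)$, and also for $t=\Pi_ns_n$ if $\|s_n\|\le2R_K$, replace $\ell$ by $\min\{\ell,\,f_n(t)+K\epsilon_n\}$. Then set $\gamma=f_n(w)-\ell$.
>
> **Step 5.** If $\gamma>K\epsilon_n$, replace $C$ by its intersection with
> $$\{z\in V:\ \|\Pi_nz-w\|\ge\min\{1,\gamma\}/K\} \tag{7}$$
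> and go to Step 2.

**End Inner Loop**

**Step 6.** Set $v^i=w$ and $B_{d+1}=B(w,2^{-(d+1)})$. Increase $d$, $i$ and $n$ by 1, and go to Step 2. ◇

We call (7) a *cut*, and the period during which $K$ has a given value a *run*. Note that $n\ge K$ at all times.

**Remark 1** Steps 2 and 3 use stored data only and involve no state equation. The cuts alone would allow the iterates to alternate between distant solutions. The balls prevent this, since they are abandoned only when no control in their intersection survives the cuts. ◇

We write $z_j\rightharpoonup z$ if $\{z_j\}$ is bounded and $\Pi_hz_j\to\Pi_hz$ for every $h$. A set is *$\Pi$-closed* if it contains all such limits of its sequences.

**Lemma 1** *Suppose that the discretization is boundedly complete.*

(a) *Every bounded sequence has a subsequence with $z_j\rightharpoonup z$ for some $z\in V$.*

(b) *The set $U$, all closed balls and all sets (7) are $\Pi$-closed.*

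(c) *If $z_j\rightharpoonup z$ and $\limsup_j\Omega(z_j)\le\Omega(z)$, then $\|z_j-z\|\to0$.*

*Proof.* (a) A diagonal argument gives a subsequence along which $\Pi_hz_j$ converges for every $h$. The limits form a bounded compatible family.

(b) If $z_j\rightharpoonup z$ and $c\in V$, then

$$\|z-c\|=\lim_{h\to0}\lim_j\|\Pi_h(z_j-c)\|\le\liminf_j\|z_j-c\|. \tag{8}$$

This settles the case of balls. If $z_j\in U$, then $\Pi_hz=\lim_j\Pi_hz_j\in U$ for every $h$, so $z\in U$. For (7) the claim is immediate.

(c) We have $z_j-\Pi_mz_j\rightharpoonup z-\Pi_mz$. By (8), each term of (6) is therefore lower semicontinuous along $\{z_j\}$. By Fatou's lemma, so is the sum of all terms but one. The hypothesis then forces $\|z_j-\Pi_mz_j\|\to\|z-\Pi_mz\|$ for every $m$. Hence

$$\limsup_j\|z_j-z\|\le2\|z-\Pi_mz\|,$$

and we let $m\to\infty$. If $V$ is uniformly convex and $\Omega=\|\cdot\|$, then (8) gives $\liminf_j\|(z_j+z)/2\|\ge\|z\|\ge\limsup_j\|z_j\|$, and uniform convexity yields the claim. ◇

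At any moment, $\Pi_nD_k\subset D_k$ for the current $n$ and all $k\le d$. Indeed, $\Pi_n$ preserves $U$, every ball centered in $V_n$, and every cut made at a level $m\le n$. This has two consequences:

$$D_k\cap V_n\ne\emptyset\iff D_k\neq\emptyset,\qquad\quad \Omega(w)=\min_{z\in D_d}\Omega(z)\ \text{ in Step 3}. \tag{9}$$

The minimizer in Step 3 exists because $D_d\cap V_n$ is compact.

**Lemma 2** *Under Assumptions 1 and 2,*

(a) *only finitely many cuts are made at each level $n$;*

(b) *there is a last run, and it executes Step 6 infinitely often.*

*Proof.* (a) The value of $K$ is constant during level $n$. The points $w$ at which cuts are made at this level lie in the compact set $V_n\cap B(0,R_K)$. By (7), their mutual distances are at least $\min\{1/K,\epsilon_n\}$.

(b) Let $f^*=f(v^*)$. By (2) and (5), there is a $\kappa^*\ge0$ such that $f(\Pi_nv^*)\le f^*+\kappa^*\epsilon_n$ for all $n$. Let $L$ be a Lipschitz constant of $f$ on a ball $B(v^*,2r)$, $r>0$. Choose an integer $p\ge0$ with $\bar R:=2^pR\ge\|v^*\|$, and let $\kappa$ be the constant in (4) for $B(0,2\bar R+\rho)$. Since $R_K=\bar R$ for infinitely many $K$, we can choose such a $K$ with

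$$K>\kappa+\kappa^*+L,\qquad K\ge1/r,\qquad \|\Pi_nv^*-v^*\|\le r\quad\forall n\ge K.$$

Suppose that run $K$ is reached. It starts with $v^*\in C$. Every point $t$ used in Step 4 satisfies $f_n(t)+K\epsilon_n\ge f(t)\ge f^*$, so

$$\ell\ge f^*\quad\text{throughout the run.} \tag{10}$$

If a cut removed $v^*$, we would have $\gamma>K\epsilon_n$ and $\|\Pi_nv^*-w\|<\min\{1,\gamma\}/K\le r$. Both $w$ and $\Pi_nv^*$ would then lie in $B(v^*,2r)$, and

$$\gamma\le f_n(w)-f^*\le\kappa\epsilon_n+\frac{L\gamma}{K}+\kappa^*\epsilon_n\le\frac{\kappa+L+\kappa^*}{K}\,\gamma<\gamma,$$

which is absurd. Thus $v^*$ stays in $C$, and by (9) the run never ends. So either this run or an earlier one is the last. By (a), the last run executes Step 6 infinitely often. ◇

The last run may use a guess $K$ that is too small, and may exclude $v^*$. The remaining arguments use only the fact that it does not end.

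**Lemma 3** *Suppose that the discretization is boundedly complete and that Assumptions 1 and 2 hold. For every $k\ge0$ there is a time in the last run after which $d\ge k$ and the balls $B_1,\dots,B_k$ do not change.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and consider only times after which the statement holds for $k-1$. From then on, the set $D_{k-1}$ can only shrink.

The ball $B_k$ is redefined only when Step 6 is entered with $d=k-1$. Moreover, whenever $d=k-1$, the next execution of Step 6 is entered with that value. So if the statement fails for $k$, then $B_k$ is redefined infinitely often.

Let $c_j$ be the center chosen on the $j$-th such occasion, and let $E_j$ be the set $D_{k-1}$ at that time. The sets $E_j$ are bounded, decreasing and $\Pi$-closed. By (9), $c_j$ minimizes $\Omega$ on $E_j$.

By Lemma 1(a), $c_j\rightharpoonup c$ along a subsequence. The point $c$ belongs to every $E_j$, and hence to $D_{k-1}$ at all the times considered. In particular $\Omega(c_j)\le\Omega(c)$, so Lemma 1(c) shows that the subsequence converges to $c$ in norm.

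Therefore $c\in B(c_j,2^{-k})$ for some $j$. Once this ball has been chosen as $B_k$, the set $D_k$ contains $c$. By (9), Step 2 never again lowers $d$ below $k$. Thus $B_k$ is never redefined, a contradiction. ◇

We can now state our main result.

**Theorem 1** *Suppose that the discretization is boundedly complete and that Assumptions 1 and 2 hold.*

(a) *Master Algorithm Model 1 constructs an infinite sequence $\{v^i\}$, and this entire sequence converges in norm to a point $\hat v\in U$.*

(b) *If Assumption 3 holds, then $\hat v\in\Gamma$.*

(c) *If every point of $U$ is an accumulation point of $\{s_n\}$, then $\hat v$ minimizes $f$ on $\{v\in U:\|v\|<2\max\{R,\|\hat v\|\}\}$. In particular, $\hat v$ is a local minimizer. It is a global minimizer if some solution has norm less than $2R$, or if $f$ and $U$ are convex.*

*Proof.* (a) The sequence is infinite by Lemma 2. By Lemma 3, for each $k\ge1$ all but finitely many iterates lie in one ball of radius $2^{-k}$. So the sequence is Cauchy, and its limit lies in the closed set $U$.

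Let $K$ now be the index of the last run, so that $\|\hat v\|\le R_K$. Each level $n$ of this run produces exactly one iterate, which we denote by $w_n$. Since no cut was made at $w_n$,

$$f_n(w_n)\le f_n(t)+2K\epsilon_n \tag{11}$$

for $t=A_n(w_n)$, and for $t=\Pi_ns_n$ if $\|s_n\|\le2R_K$.

(b) If $\hat v\notin\Gamma$, Assumption 3 gives $f_n(A_n(w_n))-f_n(w_n)\le-\delta$ for all large $n$. This contradicts (11).

(c) Let $s\in U$ with $\|s\|<2R_K$, and let $s_n\to s$ along a subsequence. Along it, $\|s_n\|\le 2R_K$ eventually, and $\Pi_ns_n\to s$ by (3). Passing to the limit in (11), using (4) and the continuity of $f$, we obtain $f(\hat v)\le f(s)$. Since $R_K\ge\max\{R,\|\hat v\|\}$, the assertions follow. ◇

**Remark 2** Let $U=V$ and let $f$ be convex and continuously differentiable. With $\Gamma$ the set of zeros of the gradient, parts (a) and (b) give norm convergence to a solution for $s_n\equiv0$. This is the conclusion of Theorem 1 in [15], without strict convexity.

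For such an $f$ on a Hilbert space, (2) holds at any solution if the discrete gradients $\operatorname{grad}f_h(v)\in V_h$ are within $\kappa\Delta(h)$ of $\operatorname{grad}f(v)$ on bounded sets. Indeed, $\Pi_hv^*-v^*$ is orthogonal to $V_h$, so

$$f(\Pi_hv^*)-f(v^*)\le\langle\operatorname{grad}f(\Pi_hv^*),\Pi_hv^*-v^*\rangle\le\kappa\Delta(h)\|v^*\|.\qquad\diamond$$

In the convex case, gradient information allows a much simpler algorithm. Let $U=V$ be a Hilbert space and let $\Omega=\|\cdot\|$. By (3), the projections are orthogonal. Let $g_n(v)\in V_n$ be the approximate gradient at level $n$.

**Master Algorithm Model 2:** Solves (**P**) for convex $f$.

Proceed as in Model 1, but keep $d=0$, store no balls, and replace (7) by

$$\{z\in V:\ \langle g_n(w),z-w\rangle\le-\gamma/2\}. \tag{12}$$

Steps 2 and 3 then reduce to one quadratic program, which finds the point of least norm in a polyhedron. The run ends if the polyhedron is empty or this norm exceeds $R_K$. ◇

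**Theorem 2** *Let $f$ be convex and continuously differentiable on the Hilbert space $U=V$. Let Assumptions 1–3 hold with $\Gamma=\{v:\operatorname{grad}f(v)=0\}$. Suppose that for every bounded $B$ there is a $\kappa$ such that $\|g_n(v)-\Pi_n\operatorname{grad}f(v)\|\le\kappa\epsilon_n$ for all $n$ and all $v\in V_n\cap B$. Then Master Algorithm Model 2 constructs an infinite sequence that converges in norm to a solution of* (**P**).

*Proof.* The cuts (12) are preserved by $\Pi_m$ for $m\ge n$, so (9) remains valid. On the compact set $V_n\cap B(0,R_K)$ we have $\|g_n\|\le G_n$ for some $G_n>0$. The cut points of level $n$ are therefore at least $\epsilon_n/(2G_n)$ apart, which gives Lemma 2(a).

For Lemma 2(b), define $\bar R$ and $\kappa^*$ as before, and let $\kappa$ serve for both error bounds. Take $K\ge2(\kappa^*+\kappa+2\bar R\kappa)$ with $R_K=\bar R$. Then (10) holds. At each cut of run $K$, convexity gives

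$$\begin{aligned}\langle g_n(w),v^*-w\rangle&=\langle g_n(w),\Pi_nv^*-w\rangle\le f(\Pi_nv^*)-f(w)+2\bar R\kappa\epsilon_n\\&\le-\gamma+(\kappa^*+\kappa+2\bar R\kappa)\epsilon_n\le-\gamma/2.\end{aligned}$$

So $v^*$ is never removed, and there is a last run, with infinitely many iterates.

In that run, the points $w$ are the elements of least norm of decreasing convex sets. If $w'$ is computed after $w$, then $\|w'-w\|^2\le\|w'\|^2-\|w\|^2$. The norms are nondecreasing and bounded, so the iterates form a Cauchy sequence. By (11) and Assumption 3 the limit is stationary, and hence a solution. ◇

## 3 Necessity of the Hypotheses

In this section $U=V$, the function $\Delta$ is fixed, and the solver is exact: $f_{h,N}=f_h$ and $\varphi=0$. A *problem* is a function $f$ together with a family $\{f_h\}$ satisfying Assumption 1.

A *method* assigns a sequence $\{v^i\}\subset V$ to each problem, subject to one condition. For each problem and each $i$ there must be an $h$ such that all problems with the same functions $f_{h'}$, $h'\ge h$, receive the same $v^i$. This covers every deterministic algorithm that consults finitely many of the $f_h$ at each step, whether through values, derivatives or exact minimization. We take for $v^i$ its latest iterate after $i$ steps, or $0$ if there is none.

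### 3.1 The Estimate at the Solution

**Theorem 3** *Let $V$ be an infinite dimensional Hilbert space. For every method there is a continuous, strictly convex quadratic $f$, with a minimizer $v^*$ and exact data $f_h=f|_{V_h}$, such that*

$$\liminf_{h\to0}\frac{f(\Pi_hv^*)-f(v^*)}{\Delta(h)}=0 \tag{13}$$

*and $\{v^i\}$ does not converge to $v^*$, even weakly.*

*Proof.* Suppose that a method converges weakly to the minimizer for all such $f$. Choose an orthonormal basis $e_1,e_2,\dots$ such that each $V_h$ is spanned by an initial segment, and write $v_m=\langle v,e_m\rangle$. We start from the function $\sum_mv_m^2$ and alter two of its terms at each stage $k=1,2,\dots$. Put $a_0=1$ and $\eta_1=h_0$.

At stage $k$ we have a mesh size $\eta_k$ such that $V_{\eta_k}$ contains the basis vectors of all terms altered so far. Choose

$$0<a_k\le\min\{a_{k-1}/2,\ \Delta(\eta_k)\},\qquad p_k>\dim V_{\eta_k},$$

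and replace the term $v_{p_k}^2$ by

$$P_k=(a_kv_{p_k}/k-a_k)^2-a_k^2.$$

The resulting function $F_k$ is a strongly convex quadratic. Its minimizer has finitely many nonzero coordinates, so (13) holds for $F_k$, and its coordinate $p_k$ equals $k$. Applied to $F_k$, the method therefore produces an iterate with

$$\langle v^{i_k},e_{p_k}\rangle\ge k-1. \tag{14}$$

This iterate is determined by the restriction of $F_k$ to some $V_{\eta_k'}$, which we may take to contain $e_{p_k}$. Choose $q_k>\dim V_{\eta'_k}$, and replace $P_k+v_{q_k}^2$ by

$$Q_k=(a_kv_{p_k}/k+v_{q_k}-a_k)^2+(v_{q_k}-a_k)^2-2a_k^2.$$

The stage ends with the choice of an $\eta_{k+1}<\eta'_k$ such that $e_{q_k}\in V_{\eta_{k+1}}$.

Let $f$ be the sum of all the $Q_k$ and of the terms $v_m^2$ that are never altered. The expansion

$$Q_k=(a_kv_{p_k}/k+v_{q_k})^2+v_{q_k}^2-2a_k(a_kv_{p_k}/k+2v_{q_k})$$

shows that $f$ is a continuous, strictly convex quadratic. Its minimizer is $v^*=\sum_ka_ke_{q_k}$. It satisfies (13), because

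$$f(\Pi_{\eta_k}v^*)-f(v^*)=2\sum_{l\ge k}a_l^2\le3\Delta(\eta_k)^2.$$

On $V_{\eta'_k}$ we have $Q_k=P_k$ and $Q_l=0$ for $l>k$, so $f=F_k$ there. Hence (14) holds, for every $k$, when the method is applied to $f$. The iterates are unbounded and cannot converge weakly, a contradiction. ◇

**Remark 3** Theorem 3 applies to Master Algorithm Model 3 of [15], with steepest descent and exact line search. For the quadratics above, Assumption 1 of [15] holds with $\varphi=0$ and $N^*(h)=\lceil1/h\rceil$, since one step decreases $f$ by at least a fixed multiple of $\|\Pi_h\operatorname{grad}f(v)\|^2$. For the same reason, that algorithm can stall only at $v^*$. On some strictly convex problem it therefore constructs an infinite sequence that does not converge to the solution. Thus Theorem 1 of [15] needs an additional hypothesis, and no other deterministic choice of refinement tests would avoid this. ◇

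### 3.2 Bounded Completeness

Bounded completeness fails, for example, for dyadic averaging in $L^1(0,1)$, as the family $z_h=h^{-1}I_{(0,h)}$ shows.

**Theorem 4** *For projections satisfying (3), the following are equivalent.*

(i) *The discretization is boundedly complete.*

(ii) *Some method converges in norm to a solution for every convex problem satisfying Assumption 2.*

(iii) *Some method converges weakly to a solution for every convex, continuously differentiable problem satisfying Assumption 2.*

*Proof.* The space $V$ is separable by (3). Hence Theorem 1(c), with $A_{h,N}$ the identity, shows that (i) implies (ii). Clearly (ii) implies (iii). We suppose that (i) fails and disprove (iii).

*Coordinates.* There is a bounded compatible family $\{z_h\}$ that is not Cauchy as $h\to0$. Choose mesh sizes $\eta_0>\eta_1>\cdots$ such that the vectors $e_m:=z_{\eta_m}$ satisfy $\inf_{m\ge0}\|e_m-e_{m-1}\|>0$, where $e_{-1}=0$. By the Hahn–Banach theorem there are uniformly bounded functionals $\psi_m$ with $\psi_m(e_m-e_{m-1})=1$. With $\Pi_{\eta_{-1}}:=0$, put

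$$\phi_m=\psi_m\circ(\Pi_{\eta_m}-\Pi_{\eta_{m-1}}),\qquad c_m=\phi_m-\phi_{m+1}.$$

Then $\phi_m(e_j)$ equals 1 for $j\ge m$ and 0 otherwise. Also $\phi_m(v)\to0$ for every $v$, by (3). Consequently

$$c_m(e_j)=\delta_{mj},\qquad\sum_{m\ge0}c_m(v)=\phi_0(v),\qquad c_m\circ\Pi_h=c_m\quad(h\le\eta_{m+1}). \tag{15}$$

Write $t=c_0$, and $p_m=c_{2m}$, $q_m=c_{2m-1}$ for $m\ge1$.

*A family of linear systems.* Let $X$ be the compact metric space of binary sequences $x=(x_1,x_2,\dots)$ with $x_1=1$, and let $\sigma_m=x_1+\dots+x_m$. For $x\in X$, impose the following conditions on the values of these functionals at $v$, for all $l>m\ge1$:

$$\begin{gathered}\phi_0=1,\qquad t\ge0,\qquad0\le p_m\le x_m2^{-\sigma_m}t,\\0\le q_m\le x_m,\qquad x_lq_m\le0,\qquad2t+q_1+\dots+q_m\le1.\end{gathered} \tag{16}$$

By (15), every solution satisfies $t+\sum p_m+\sum q_m=1$.

Suppose that $x$ has exactly $\sigma<\infty$ ones, the last in position $m$. Then $e_{2m-1}$ solves (16). Every solution satisfies

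$$1\le t+(1-2^{-\sigma})t+\sum_jq_j\le1-2^{-\sigma}t,$$

and so has $t=0$.

Suppose that $x$ has infinitely many ones. Then $\frac12e_0+\frac12\sum_mx_m2^{-\sigma_m}e_{2m}$ solves (16); the series converges because the $e_j$ are bounded. Every solution has $q_m=0$ for all $m$. Hence $1\le2t\le1$, that is, $t=\frac12$.

*The costs.* List (16) as affine inequalities $a_k(x,v)\le0$, $k\ge1$, in an order independent of $x$. Multiply them by positive constants so that $|a_k(x,v)|\le1+\|v\|$. Each $a_k$ involves finitely many digits of $x$ and finitely many of our functionals. So there are mesh sizes $\theta_1>\theta_2>\cdots$ such that $a_k(x,\Pi_hv)=a_k(x,v)$ for all $x$, all $v$ and all $h\le\theta_k$. With $\lambda_k=2^{-k}\min\{\Delta(h):h\in H,\ h\ge\theta_k\}$, define

$$f^x(v)=\sum_{k\ge1}\lambda_k\max\{0,a_k(x,v)\}^2.$$

Let $f_h^x$ be the finite sum over those $k$ with $\theta_k\ge h$. The omitted weights add up to at most $\Delta(h)$, so Assumption 1 holds.

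The function $f^x$ is convex and continuously differentiable, and its minimizers are the solutions of (16). If $v^*$ is one of them, the terms with $\theta_k\ge h$ vanish at $\Pi_hv^*$. Hence $f^x(\Pi_hv^*)\le(1+\|v^*\|)^2\Delta(h)$, and Assumption 2 holds.

*The contradiction.* Each $f_h^x$ depends on finitely many digits of $x$. For any method, the map $x\mapsto t(v^i)$ is therefore locally constant on $X$. Under (iii) these continuous maps converge pointwise. Their limit equals $0$ on the sequences with finitely many ones and $\frac12$ on the others. Both sets are dense, so the limit is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. ◇

## 4 A Semilinear Distributed Control Problem

Let $\mathcal O=(0,1)^2$, $V=L^2(\mathcal O)$ and $U=\{v:|v|\le1\text{ a.e.}\}$. Given $u_d\in V$ and $\alpha\ge0$, consider

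$$\textbf{(P)}\quad\left|\begin{array}{l}\min\limits_{v\in U}f(v)=\|u(v)-u_d\|^2+\alpha\|v\|^2\quad\text{subject to}\\ -\nabla^2u+\sigma(u)=v\ \text{ in }\mathcal O,\qquad u\in H_0^1(\mathcal O).\end{array}\right. \tag{17}$$

Here $\sigma$ is nondecreasing and Lipschitz with constant $S>0$, and $\sigma(0)=0$. The choice $\sigma(u)=\max\{0,u\}$ is allowed. We assume no convexity or differentiability of $f$, and no second order condition at a solution.

Let $h_0=1/2$, and let $\Pi_h$ average over the dyadic squares of side $h$. Then (3) holds, $\Pi_hU\subset U$, and the discretization is boundedly complete. Let $u_h(v)$ be the Galerkin solution of the state equation, with continuous piecewise linear elements on the triangles obtained by halving these squares. Integrals are taken to be exact.

### 4.1 Verification of the Hypotheses

Write $\|u\|_1=\|\nabla u\|$, and let $\|\cdot\|_{-1}$ be the dual norm. On $H_0^1(\mathcal O)$ we have $\|u\|\le\|u\|_1$. Hence $T(u)=-\nabla^2u+\sigma(u)$ is strongly monotone with constant 1 and Lipschitz with constant $\Lambda=1+S$. It follows that

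$$\|u(v)-u(v')\|_1\le\|v-v'\|_{-1},\qquad\|u(v)\|_1\le\|v\|,\qquad\|u_h(v)\|_1\le\|v\|. \tag{18}$$

In particular, $f$ is Lipschitz on bounded sets.

(i) Since $\mathcal O$ is convex, $\|u(v)\|_{H^2}\le c\|v\|$; see [8]. Céa's argument and the interpolation estimate in [4] give $\|u_h(v)-u(v)\|_1\le c'h\|v\|$.

As a solver, take $u^0=0$ and $u^{p+1}=u^p-\Lambda^{-2}r^p$, where $r^p$ is the Riesz representative of $T(u^p)-v$ in the finite element space. This iteration contracts in $\|\cdot\|_1$ with factor $q=(1-\Lambda^{-2})^{1/2}$. Define $f_{h,N}$ by substituting $u^N$ for $u(v)$ in (17). Then Assumption 1 holds with $\Delta(h)=h$ and $\varphi(h,N)=q^N$.

(ii) The embedding of $L^2$ in $H^{-1}$ is compact, so (18) shows that $f$ is weakly sequentially lower semicontinuous. Since $U$ is weakly compact, a solution exists.

The Poincaré inequality on each square gives

$$\langle v-\Pi_hv,y\rangle=\langle v,y-\Pi_hy\rangle\le h\|v\|\,\|y\|_1\qquad\forall y\in H_0^1(\mathcal O).$$

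Thus $\|v-\Pi_hv\|_{-1}\le h\|v\|$. Using (18) and $\|\Pi_hv\|\le\|v\|\le1$, we obtain

$$f(\Pi_hv)-f(v)\le2(1+\|u_d\|)h\qquad\forall v\in U.$$

So Assumption 2 holds at every solution, whatever its regularity.

### 4.2 Application of Master Algorithm Model 1

Take $R=1$. Let $\{s_n\}$ enumerate the dyadic step functions with rational values in $[-1,1]$, so that every point of $U$ is an accumulation point of $\{s_n\}$. Any maps $A_{h,N}:U_h\to U_h$ may be used, because $U$ is bounded. All solutions have norm at most 1. By Theorem 1(c), the entire sequence of controls converges in $L^2(\mathcal O)$ to one global solution of (17). This holds even if $\alpha=0$ or the solution is not unique.

## 5 Conclusion

On a boundedly complete discretization, the error bounds of [15], together with Lipschitz continuity near one solution and the estimate (2) at that solution, suffice to make the whole sequence of iterates converge in norm. Convexity is not needed for this. Conversely, strict convexity cannot substitute for (2), and no deterministic method solves all convex problems of this class when bounded completeness fails.

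These results are qualitative. The packing argument of Lemma 2 allows a number of cuts that is exponential in $\dim V_h$, and we have not tested the algorithms numerically. It remains to identify classes of nonconvex control problems for which the same convergence can be obtained at moderate cost.
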